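\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title[On the Effect of Signal Expiry]{On the Effect of Signal Expiry on the Optimal Trading Reward under Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the long/short trading model of Ma and Smith, in which each signal predicts returns for $k$ periods and each reversal of the position costs $c$. The expected return moves when a new signal arrives and when an old one expires, and the manager knows the second kind of movement in advance. For long lifespans, we prove that the optimal loss from transaction costs is a constant times $(c/k)^{2/3}$. The constant is strictly smaller than the classical Markov one whenever signals expire abruptly. We show that a unit of variance due to expiry always costs less than a unit due to arrival, but at least as much as one third of such a unit, and that one third is sharp. We also compute the first-order expansion for weak expiry. There the exchange rate is $0.578\ldots$, the Gini coefficient of a Brownian exit time.
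\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Signals with a finite lifespan}
This paper takes up the model of Ma and Smith \cite{MS}, where a signal loses all of its predictive power after finitely many periods. Their simulations, with a lifespan of two, contain an asymmetry. Exchanging the weights $0.872$ and $0.2$ leaves the net reward of the naive policy at $0.523$, but raises that of the optimized policy from $0.523$ to $0.536$. The exchange does not alter the law of the expected return. It alters how much of its movement comes from the arrival of new signals, which is a surprise, and how much from the expiry of old ones, which is scheduled. We ask what an expiry costs in comparison with an arrival. Our contributions are: (i) the leading-order loss from transaction costs for long lifespans and any piecewise Lipschitz decay profile; (ii) a comparison of the two sources of variance, with a sharp constant $3$; (iii) the exact first-order effect of a small expiry.

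The effect of small proportional costs is well understood for diffusion models. The no-trade zone has width of order $c^{1/3}$ and the loss is of order $c^{2/3}$, see \cite{SS}, \cite{ST}, \cite{CRT}. The constant comes from the problem of tracking a Brownian motion, which is solved in \cite{Ka}. For a capped position and a Markov predictor, de Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} found the optimal threshold and its cube-root behavior, and related it to the no-trade band of a quadratic problem. In these results, the fluctuations that trigger trades enter the leading order only through their local variance.

Recently, Autran \cite{Au} extended the tracking asymptotics to fractional and Volterra targets, and showed that foresight does not change the exponent. His limit theorem assumes that the controller's information is locally that generated by the target. This assumption fails when a signal expires abruptly. Lifshits and Setterqvist \cite{LS} compared adapted and clairvoyant tracking of a Brownian path for a different cost. With quadratic trading costs, alpha decay is treated in \cite{GP}, and Bank and Dolinsky \cite{BD} studied an investor who sees one of two Brownian components ahead of time. We find that a similar information structure arises by itself from a finite lifespan. We know of no earlier analysis of it under proportional costs.

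\subsection{Our model}
Let the signals $X_t$, $t\in\mathbb Z$, be IID standard Gaussian variables. As in \cite{MS}, the price movement is the sum of independent centered noise and the expected return
\begin{equation}\label{eq model}
 \mu_t=\rho_0X_t+\rho_1X_{t-1}+\dots+\rho_{k-1}X_{t-k+1}.
\end{equation}
The analysis in \cite{MS} is for $k=2$. We let $k$ grow and take
\[
 \rho_j=k^{-1/2}\,g\big((j+\tfrac12)/k\big).
\]
The \emph{decay profile} $g:\R\to\R$ is not identically zero, vanishes outside $[0,1)$, and has the form
\[
 g=g_*+\sum_{i=0}^m\Delta_i\one_{[u_i,\infty)},\qquad 0=u_0<u_1<\dots<u_m=1,
\]
with $g_*$ Lipschitz. Some of the jumps $\Delta_i$ may be zero. We call
\begin{equation}\label{eq ab}
 a=\Delta_0^2\qquad\text{and}\qquad b=\Delta_1^2+\dots+\Delta_m^2
\end{equation}
the \emph{arrival variance} and the \emph{expiry variance}. Without interior jumps, $a=g(0)^2$ and $b=g(1-)^2$.

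\subsection{Goal}
The variance of $\mu_t-\mu_{t-1}$ is $(a+b+o(1))/k$, so the Markov theory suggests a loss proportional to $\big(3c(a+b)/4k\big)^{2/3}$. Our goal is to find what replaces $a+b$ in this formula. For $b>0$, we show that the correct effective variance lies in $[a+b/3,\,a+b)$. As $b\to0$ with $a>0$ fixed, it equals $a+\gamma b+o(b)$, where $\gamma=0.578\ldots$ is explicit.

\subsection{Outline}
Section \ref{sec:prelim} sets up the decision process and a tracking problem with partial foresight, and states the limit theorem that links them. Section \ref{sec:price} compares expiry with arrival and derives the first-order expansion. The limit theorem is proved in Appendix \ref{sec:conv}. The strictness and sharpness of the comparison are proved in Appendix \ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\chi_R(x)=\max(-R,\min(x,R))$ and $\sgn 0=1$. We write $\TV_I$ for the total variation on an interval $I$.

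\subsection{Markov Decision Process}
\begin{definition}[Policy]
A policy is a sequence of positions $q_t\in\{-1,1\}$, where $q_t$ is a measurable function of $(X_s)_{s\le t}$.
\end{definition}

\begin{definition}[Reward and loss]
The optimal average reward is
\[
 \lambda_k(c)=\sup_q\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\E\big[q_t\mu_t-c\,\one\{q_t\ne q_{t-1}\}\big].
\]
The loss from transaction costs is $\Lambda_k(c)=\lambda_k(0)-\lambda_k(c)$.
\end{definition}

Since $\lambda_k(0)=\E|\mu_0|$, the loss is the least long-run expected average of
\begin{equation}\label{eq regret}
 \mathcal R(q_t,\mu_t)+c\,\one\{q_t\neq q_{t-1}\},\qquad \mathcal R(q,x):=|x|-qx\ge0 .
\end{equation}

\subsection{Tracking with partial foresight}
Let $B$ and $W$ be independent standard Brownian motions. For $a,b\ge0$, put
\[
 \xi=\sqrt a\,B+\sqrt b\,W,\qquad \G_t=\sigma(B_s:s\le t)\vee\sigma(W_s:s\ge0),
\]
with $\G_t$ completed. Thus the whole path of $W$ is known from the start.

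\begin{definition}[Tracking cost]
A tracker is a right-continuous $\G$-adapted process $\psi$ of finite variation. We set
\begin{gather*}
 J_I(\psi)=\int_I(\xi_t-\psi_t)^2dt+\TV_I(\psi),\qquad v(L)=\inf_\psi\E J_{[0,L]}(\psi),\\
 \bar v(L)=\inf_\psi\E\big[|\psi_0|+J_{[0,L]}(\psi)+|\xi_L-\psi_L|\big].
\end{gather*}
\end{definition}

Bounded trackers suffice in both infima, as one sees by passing to $\chi_R(\psi)$. Adding to $\G_0$ a random element independent of $(B,W)$ changes neither infimum, because it can be frozen at a favorable value. In particular, if the target has two independent foreseen Brownian components, knowing both is as good as knowing their sum.

\begin{lemma}\label{lem limit}
The limit $F(a,b)=\lim_{L\to\infty}v(L)/L=\lim_{L\to\infty}\bar v(L)/L$ exists, and $F(ra,rb)=r^{2/3}F(a,b)$ for $r>0$.
\end{lemma}
\begin{proof}
As in \cite{Au}, concatenation shows that $\bar v$ is subadditive. It is locally bounded, so $\bar v(L)/L$ converges. Let $I$ be a unit interval, $x\in\R$ and $d=\inf_I|\psi-x|$. For any $t\in I$,
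\[
 J_I(\psi)\ge \tfrac12d^2-\int_I(\xi-x)^2+|\psi_t-x|-d\ge|\psi_t-x|-\tfrac12-\int_I(\xi-x)^2 .
\]
Replace $\psi$ by $0$ on $[0,1)$ and by $\xi_{L-1}$ on $[L-1,L]$. By the last display, the old cost on these intervals covers the two new jumps, up to terms of bounded expectation. Hence $v\le\bar v\le v+C$ for $L\ge2$. Homogeneity follows by passing to $r^{1/3}\xi_{r^{1/3}t}$ and $r^{1/3}\psi_{r^{1/3}t}$.
\end{proof}

\begin{theorem}\label{thm limit}
Fix a decay profile $g$, with $a,b$ as in \eqref{eq ab}. Suppose $c=c_k$ satisfies $c\sqrt k\to\infty$ and $c/k\to0$; for instance, $c>0$ may be fixed. Then
\[
 \lim_{k\to\infty}\Big(\frac kc\Big)^{2/3}\Lambda_k(c)=\frac{F(a,b)}{\sqrt{2\pi}\,\|g\|_{L^2}} .
\]
\end{theorem}

The proof is in Appendix \ref{sec:conv}.

\subsection{Duality}
Call $(Z,\zeta)$ a \emph{dual pair} on $[0,L]$ if $\zeta$ is progressive and square integrable, $|Z|\le1$, and $Z_t+2\int_0^t\zeta_sds$ is a right-continuous martingale.

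\begin{lemma}\label{lem dual}
Every dual pair satisfies
\[
 \bar v(L)\ge D_L(\zeta;\xi)-\E|\xi_L|,\qquad D_L(\zeta;\xi):=\E\int_0^L(2\zeta\xi-\zeta^2)\,dt .
\]
\end{lemma}
\begin{proof}
For a bounded tracker of finite expected cost, integration by parts gives
\[
 \E\int_0^L2\zeta\psi\,dt=\E\Big[Z_0\psi_0-Z_L\psi_L+\int_0^LZ\,d\psi\Big]
 \le\E\big[|\psi_0|+|\psi_L|+\TV_{[0,L]}(\psi)\big].
\]
Combine this with $(\xi-\psi)^2\ge2\zeta(\xi-\psi)-\zeta^2$.
\end{proof}

We will perturb dual pairs in the following way. Let $V$ be a Brownian motion independent of $(\xi,\zeta)$, and let $z$ be a bounded process that changes sign when $V$ does. The terms linear in $\epsilon$ have mean zero, so
\begin{equation}\label{eq perturb}
 D_L(\zeta+\epsilon z;\,\xi+\epsilon V)=D_L(\zeta;\xi)+\epsilon^2\,\E\int_0^L(2zV-z^2)\,dt .
\end{equation}

We also recall the classical case $(a,b)=(1,0)$. Put $w=(3/4)^{1/3}$. Let $e$ be the stationary reflected Brownian motion in $[-w,w]$ driven by $B$, so that $e_t$ is uniform. Let $\psi^0=B-e$, and let $\ell$ be the variation process of $\psi^0$, with $\ell_0=0$. It\^o's formula for $e^2$ gives $\E\ell_1=1/(2w)$ and $\E\ell_1^2<\infty$. Thus $\psi^0$ costs $w^2/3+1/(2w)=w^2$ per unit time.

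The function $u(x)=2w^2x-\frac23x^3$ increases from $-1$ to $1$ on $[-w,w]$, and $du(e)=u'(e)\,dB-2e\,dt$. So $(u(e),e)$ is a dual pair, and
\[
 D_L(e;B)=L\,\E[u'(e_0)-e_0^2]-\E[u(e_L)B_L]=w^2L+O(\sqrt L).
\]
It follows that
\begin{equation}\label{eq classical}
 F(a,0)=(3a/4)^{2/3}.
\end{equation}

\section{The price of expiry}\label{sec:price}
\subsection{Comparison with arrival}
\begin{theorem}\label{thm exchange}
For all $a,b\ge0$ and $s>0$,
\begin{equation}\label{eq exchange}
 F(a,b+s)<F(a+s,b)\le F(a,b+3s).
\end{equation}
The constant $3$ cannot be lowered, because
\begin{equation}\label{eq sharp}
 F(s,1)=F(0,1)\,\big(1+3s+o(s)\big)^{2/3}\qquad\text{as }s\downarrow0 .
\end{equation}
In particular, for $b>0$,
\[
 \Big(\frac34\Big(a+\frac b3\Big)\Big)^{2/3}\le F(a,b)<\Big(\frac34(a+b)\Big)^{2/3}.
\]
\end{theorem}

The constant has a simple origin. Suppose the tracker stays fixed for a known time $t$. If it is set at the starting value of a Brownian path, the expected integrated squared error is $t^2/2$. If it is set at the average of the path, the error is $t^2/6$. The next lemma shows that a random holding time can only reduce this advantage. It is a discrete form of the familiar fact that a decreasing density on $[0,\infty)$ has Gini coefficient at least $1/3$.

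\begin{lemma}\label{lem gini}
Let $T,T'$ be IID on $\{0,\dots,n\}$ with $\Prob(T=j)$ nonincreasing in $j$. Then $\frac12\E|T-T'|\ge\frac13\E T$.
\end{lemma}
\begin{proof}
Add independent uniform $[0,1]$ variables to obtain $\tilde T,\tilde T'$. Their quantile function $Q$ is convex with $Q(0)=0$, so $Q(x)/x$ is nondecreasing. The function $(2x-\frac43)x$ has integral zero on $[0,1]$ and changes sign once, from negative to positive. Hence
\[
 \tfrac12\E|\tilde T-\tilde T'|-\tfrac13\E\tilde T=\int_0^1(2x-\tfrac43)Q(x)\,dx\ge0 .
\]
Finally, $\E\tilde T=\E T+\frac12$ and $\E|\tilde T-\tilde T'|=\E|T-T'|+\frac13\Prob(T=T')$.
\end{proof}

We prove the second inequality of \eqref{eq exchange} here. The first inequality and \eqref{eq sharp} are proved in Appendix \ref{sec:sharp}.

\begin{proof}[Proof of the second inequality in \eqref{eq exchange}]
Fix $L$ and $n$, and put $h=L/n$. In this proof an integer index $t$ stands for the time $th$. Define
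\[
 \Phi(a,b)=\inf_{\psi\text{ adapted}}\E\Big[h\sum_{t=0}^{n-1}(\xi_t-\psi_t)^2+\sum_{t=1}^{n-1}|\psi_t-\psi_{t-1}|\Big].
\]
Sampling a bounded tracker gives $\limsup_n\Phi\le v(L)$. Extending a discrete tracker to a step function gives $\sqrt{v(L)}\le\sqrt\Phi+\sqrt{(a+b)hL}$. So $\Phi\to v(L)$. Moreover, $\Phi$ is a finite convex function of the two coefficients of $\xi$ on $\R^2$, and is therefore continuous. It suffices to show that, for $a,b>0$, it is differentiable with
\begin{equation}\label{eq diff ineq}
 3\,\partial_b\Phi\ge\partial_a\Phi .
\end{equation}

\emph{Step 1: the optimal tracker.} Suppose $Z,\zeta$ are adapted and
\begin{equation}\label{eq discrete dual}
 |Z_t|\le1,\qquad Z_0=Z_n=0,\qquad Z_t=2h\zeta_t+\E[Z_{t+1}\mid\G_t].
\end{equation}
Summation by parts, as in Lemma \ref{lem dual}, shows that every $\psi$ costs at least $h\sum_t\E(2\zeta_t\xi_t-\zeta_t^2)$. Equality holds if $\zeta=\xi-\psi$ and $|\psi_t-\psi_{t-1}|=Z_t(\psi_t-\psi_{t-1})$.

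Set $U_n=0$ and
\[
 U_t(x)=2hx+\E\big[\chi_1\big(U_{t+1}(x+\xi_{t+1}-\xi_t)\big)\mid W\big].
\]
For $t<n$, this is an increasing homeomorphism of $\R$ that depends only on $W$. Let $e_0=U_0^{-1}(0)$, and let $e_t$ be the point of $U_t^{-1}([-1,1])$ nearest to $e_{t-1}+\xi_t-\xi_{t-1}$. Then $Z_t=U_t(e_t)$, $\zeta=e$ and $\psi=\xi-e$ satisfy \eqref{eq discrete dual} and the equality conditions. So $\psi$ is optimal.

\emph{Step 2: the derivative in $a$.} As a function of $(\sqrt a,\sqrt b)$, the convex function $\Phi$ is touched from above by the quadratic obtained by freezing $\psi$. Hence it is differentiable, and $\partial_a\Phi=a^{-1/2}h\sum_t\E[e_tB_t]$.

Let $\kappa(t)$ be the last $s\le t$ with $s=0$ or $|Z_s|=1$. Given $W$, the error $e_t$ is a Lipschitz function of the increments of $B$. Since $a>0$, the point $e_{s-1}+\xi_s-\xi_{s-1}$ is almost surely not an endpoint of $U_s^{-1}([-1,1])$. The derivative of $e_t$ with respect to $B_s-B_{s-1}$ is therefore $\sqrt a$ if $\kappa(t)<s\le t$, and zero otherwise. Gaussian integration by parts yields
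\begin{equation}\label{eq da}
 \partial_a\Phi=h^2\sum_t\E[t-\kappa(t)].
\end{equation}

\emph{Step 3: the derivative in $b$.} Let $V$ be a further independent Brownian motion, known from the start. The target $\xi+\epsilon V$ has value $\Phi(a,b+\epsilon^2)$. Fix $\delta,R>0$. Call $s$ \emph{marked} if $s=0$ or $|Z_s|>1-\delta$, and let $\kappa_\delta(t)$ be the last marked time up to $t$. For marked $s$ and $0\le j<n-s$, put
\[
 \pi_s(j)=\Prob(\kappa_\delta(s+j)=s\mid\G_s),\qquad m_s=\sum_j\pi_s(j)\ge1 .
\]
Note that $\pi_s(j)$ is nonincreasing in $j$. With $s=\kappa_\delta(t)$, define
\[
 z_t=\chi_R(V_t)-\frac1{m_s}\sum_j\pi_s(j)\chi_R(V_{s+j}),\qquad
 y_t=2h\,\E\Big[\sum_{r=t}^{n-1}z_r\Bigm|\G_t\vee\sigma(V)\Big].
\]
The sum of $z$ over the stretch beginning at a marked time has conditional mean zero at that time. Thus $y$ vanishes at marked times. Also $|y|\le4RL$. So $(Z+\epsilon y,e+\epsilon z)$ satisfies \eqref{eq discrete dual} in the enlarged filtration for small $\epsilon$. The discrete form of \eqref{eq perturb} gives
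\[
 \partial_b\Phi\ge h\sum_t\E(2z_tV_t-z_t^2).
\]
Let $R\to\infty$ and apply Lemma \ref{lem gini} to the laws $\pi_s/m_s$. We get
\begin{align*}
 \partial_b\Phi&\ge h^2\,\E\sum_{s\text{ marked}}\frac1{2m_s}\sum_{i,j}\pi_s(i)\pi_s(j)|i-j|\\
 &\ge\frac{h^2}3\,\E\sum_{s\text{ marked}}\sum_jj\,\pi_s(j)=\frac{h^2}3\sum_t\E[t-\kappa_\delta(t)].
\end{align*}
As $\delta\to0$, we have $\kappa_\delta\to\kappa$. Now \eqref{eq diff ineq} follows from \eqref{eq da}.
\end{proof}

\subsection{First-order expansion}
A signal is often discarded only when little of its power remains. This is the case $b\ll a$, where the exchange rate can be found exactly.

Let $T,T'$ be independent exit times of Brownian motion from $[-w,w]$, each with a uniform starting point. The sine expansion of the heat kernel shows that $T$ has density
\[
 p(t)=\frac1{w^2}\sum_{m\text{ odd}}e^{-m^2\pi^2t/(8w^2)},
\]
and that $\E T=\frac23w^2$. Sums over odd indices run over positive integers.

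\begin{theorem}\label{thm first order}
Fix $a>0$. As $b\downarrow0$,
\[
 F(a,b)=\Big(\frac34\big(a+\gamma b+o(b)\big)\Big)^{2/3},
\]
where
\[
 \gamma=\frac{\E|T-T'|}{2\,\E T}=1-\frac{768}{\pi^6}\sum_{m,n\text{ odd}}\frac1{m^2n^2(m^2+n^2)}=0.578\ldots
\]
\end{theorem}

The idea is that a small correction to $\psi^0$ is free while $e$ is on the boundary and prohibitively expensive elsewhere. The same principle underlies Mignot's derivative formula for obstacle problems \cite{Mi}.

\begin{proof}
The series follows from $\frac12\E|T-T'|=\E T-\int_0^\infty\Prob(T>t)^2dt$. Write $\Gamma=\frac12\E|T-T'|$. By homogeneity, we must show that
\[
 F(1,\epsilon^2)=w^2+\Gamma\epsilon^2+o(\epsilon^2).
\]
The target is $B+\epsilon W$, and $e,\psi^0,\ell,u$ are as in Section \ref{sec:prelim}. We use twice the identity
\begin{equation}\label{eq variance}
 \E\int\Big(W_t-\int W_r\,\tilde p(r)\,dr\Big)^2\tilde p(t)\,dt=\frac12\iint|t-r|\,\tilde p(t)\tilde p(r)\,dt\,dr,
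\end{equation}
valid for any density $\tilde p$ on $[0,\infty)$ with finite mean.

\emph{Upper bound.} Extend $e,\ell,W$ to negative times, with $W$ independent of $e$. For $N\ge1$, define
\[
 M_t=\int_0^\infty W_{t+r}\,p(r)\,dr,\qquad \phi_t=\int_{-\infty}^tM_s\,\nu_t(ds),
\]
where $\nu_t(ds)=N\exp(-N(\ell_t-\ell_s))\,d\ell_s$ is a probability measure on $(-\infty,t]$. We use the tracker $\psi^0+\epsilon\phi$. Its error and its increments are stationary, so it suffices to estimate its cost on $[0,1]$.

We have $d\phi=N(M-\phi)\,d\ell$ and $d\psi^0=\pm d\ell$. Given $e$, the variable $M_t-\phi_t$ is centered Gaussian. Since $\E(M_t-M_s)^2\le|t-s|$, its conditional variance for $t\in[0,1]$ is at most
\[
 \int(t-s)\,\nu_t(ds)\le H:=1+\int_0^\infty\exp(\ell_{-r})\,dr .
\]
By the Markov property, $\E\exp(\ell_{-r})=\E\exp(-\ell_r)$ decays exponentially. So $H$ has all moments. From $|1+x|\le1+x+2x^4$ we obtain
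\[
 \E\TV_{[0,1]}(\psi^0+\epsilon\phi)\le\frac1{2w}+6\epsilon^4N^4\,\E[H^2\ell_1].
\]

The mean squared error is $w^2/3+\epsilon^2\E(W_0-\phi_0)^2$. By Jensen's inequality,
\[
 \E(W_0-\phi_0)^2\le\E\,\varphi(T_N),\qquad \varphi(r):=\E(W_r-M_0)^2,
\]
where $T_N$ is a random variable with $\Prob(T_N>r)=\E\exp(-N\ell_r)$. As $N\to\infty$, these exponentially decaying tails decrease to $\Prob(\ell_r=0)=\Prob(T>r)$. The function $\varphi$ is continuous with linear growth. Hence $\E\varphi(T_N)\to\E\varphi(T)$, which equals $\Gamma$ by \eqref{eq variance}. Letting $\epsilon\to0$ and then $N\to\infty$ proves the upper bound.

\emph{Lower bound.} Fix small $\delta$ and large $R$. Starting from $\tau_0=0$, let $\sigma_i$ be the first time after $\tau_{i-1}$ with $|e|=w-2\delta$. Let $\tau_i$ be the first time after $\sigma_i$ with $|e|=w-\delta$. Put
\[
 p_\delta(t)=\frac{\Prob(\tau_1-\sigma_1>t)}{\E(\tau_1-\sigma_1)} .
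\]
For $t\in[\sigma_i,\tau_i)$, define
\begin{gather*}
 z_t=\chi_R(W_t-W_{\sigma_i})-\int_0^\infty\chi_R(W_{\sigma_i+r}-W_{\sigma_i})\,p_\delta(r)\,dr,\\
 y_t=2\,\E\Big[\int_t^{\tau_i}z_s\,ds\Bigm|\G_t\Big],
\end{gather*}
and set $z=y=0$ elsewhere. By the strong Markov property of $e$, we have $\E[\int_{\sigma_i}^{\tau_i}z\mid\G_{\sigma_i}]=0$. So $y+2\int z$ is a martingale. Also $|y|\le4Rw^2$, and $y\neq0$ only where $|u(e)|\le u(w-\delta)<1$. Thus $(u(e)+\epsilon y,\,e+\epsilon z)$ is a dual pair for small $\epsilon$, uniformly in $L$. Lemma \ref{lem dual} and \eqref{eq perturb} give
\begin{equation}\label{eq lower first}
 F(1,\epsilon^2)\ge w^2+\epsilon^2\liminf_{L\to\infty}\frac1L\,\E\int_0^L(2zW-z^2)\,dt .
\end{equation}

Completing the interval that contains $L$ changes the expectation by $O(\sqrt L)$. On a complete interval we may replace $W_t$ by $W_t-W_{\sigma_i}$, since $\int z$ has conditional mean zero. Given $\sigma_i$, that interval then contributes $\Gamma_{\delta,R}\,\E(\tau_1-\sigma_1)$, where $\Gamma_{\delta,R}$ is a constant. As $R\to\infty$, this constant tends to the positive quantity \eqref{eq variance} with $\tilde p=p_\delta$. The intervals cover all times after $\sigma_1$ at which $|e|<w-2\delta$. So for large $R$, the lower limit in \eqref{eq lower first} is at least $(1-2\delta/w)\Gamma_{\delta,R}$.

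Finally, with $w'=w-\delta$,
\[
 p_\delta(t)=\frac4{\pi\delta(2w'-\delta)}\sum_{m\text{ odd}}\frac1m\sin\Big(\frac{m\pi\delta}{2w'}\Big)e^{-m^2\pi^2t/(8w'^2)} .
\]
Hence $p_\delta\le Cp$ and $p_\delta\to p$ as $\delta\to0$. Let $\epsilon\to0$, then $R\to\infty$, then $\delta\to0$.
\end{proof}

\subsection{Examples}
The table compares the true loss with the Markov prediction, through the limiting ratio $F(a,b)/F(a+b,0)$.

\begin{center}
\begin{tabular}{l c l}
\hline
$g(x)$ on $[0,1)$ & $(a,b)$ & ratio\\ \hline
$1-x$ & $(1,0)$ & $1$\\
$e^{-\beta x}$, $\beta$ large & $(1,e^{-2\beta})$ & $1-(0.281\ldots+o(1))\,e^{-2\beta}$\\
$1$ & $(1,1)$ & at least $0.763$, less than $1$\\ \hline
\end{tabular}
\end{center}

In the tables of \cite{MS}, putting the larger weight last gives a higher net reward and lower fees. For long lifespans we can now prove both effects.

\begin{corollary}
In the setting of Theorem \ref{thm limit}, let $a+b>0$. Consider policies with average reward $\lambda_k(c)-o(\Lambda_k(c))$ whose expected switching frequencies $N_k$ exist as long-run limits. Then $cN_k\sim\frac23\Lambda_k(c)$.

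Suppose also that $g$ has no interior jumps and $|g(0)|>|g(1-)|$. Reversing the order of $\rho_0,\dots,\rho_{k-1}$ preserves the law of $(\mu_t)$. It multiplies both the loss and this switching frequency by $F(b,a)/F(a,b)+o(1)$, and $F(b,a)<F(a,b)$.
\end{corollary}
\begin{proof}
Using the same policy at cost $rc$ gives
\[
 \Lambda_k(rc)\le(1+o(1))\Lambda_k(c)+(r-1)cN_k .
\]
Since $F(a,b)>0$, Theorem \ref{thm limit} gives $\Lambda_k(rc)/\Lambda_k(c)\to r^{2/3}$. Let $r\to1$ from each side. Reversal preserves the autocovariance of the Gaussian process $\mu$ and exchanges $a$ with $b$. The first inequality in \eqref{eq exchange}, with $s=a-b$, gives $F(b,a)<F(a,b)$.
\end{proof}

\section{Conclusion}
We determined the leading-order loss from transaction costs in the model \eqref{eq model} with a long lifespan. The decay profile enters only through its norm, its arrival variance and its expiry variance. Expiry is cheaper than arrival because the manager can prepare for it. Preparation never removes more than two thirds of its variance, and removes about $42\%$ when the expiry is weak.

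Two questions remain open.

1. \emph{The full exchange rate.} We have not found a closed form for $F(a,b)$. The marginal exchange rate is $\gamma$ at $b=0$ and $1/3$ at $a=0$. We do not know whether it is monotone in between.

2. \emph{Gradual expiry.} The relevant time scale in our proof is $(c^2k)^{1/3}$ periods. Signals withdrawn over a window of that length should interpolate between $F(a,b)$ and $F(a,0)$.

\appendix
\section{Convergence analysis}\label{sec:conv}
In this section we prove Theorem \ref{thm limit}. Over a short block of time, the level of $\mu$ is almost uniformly distributed near zero. Averaging over the level turns switching into tracking, by the level-set identities used in total variation minimization \cite{Ch}.

\begin{lemma}\label{lem layer}
For real numbers $\xi,\psi,\psi'$,
\begin{equation}\label{eq layer}
\begin{gathered}
 \int_\R\mathcal R(\sgn(\psi-x),\xi-x)\,dx=(\xi-\psi)^2,\\
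 \int_\R\one\{\sgn(\psi-x)\ne\sgn(\psi'-x)\}\,dx=|\psi-\psi'| .
\end{gathered}
\end{equation}
Conversely, let $q,q':[-R,R]\to\{-1,1\}$ be measurable, and put $\psi=\frac12\int q$ and $\psi'=\frac12\int q'$. Then $\int\one\{q\ne q'\}\ge|\psi-\psi'|$ and
\[
 \int_{-R}^R\mathcal R(q(x),\xi-x)\,dx\ge(\xi-\psi)^2-4\xi^2\one\{|\xi|>R\}.
\]
\end{lemma}
\begin{proof}
Only the last claim needs an argument. If $|\xi|>R$, its right side is nonpositive. Otherwise let $q^*(x)=\sgn(\psi-x)$. On $[-R,R]$ we have $\int(q-q^*)=0$, so
\[
 \int(q-q^*)(\xi-x)\,dx=\int(q-q^*)(\psi-x)\,dx\le0 .
\]
Now apply \eqref{eq layer}.
\end{proof}

Fix $L$, and set
\[
 \eta=(c/k)^{1/3},\qquad h=\frac1{k\eta^2},\qquad n=\lceil L/h\rceil,\qquad f_0=\frac1{\sqrt{2\pi}\,\|g\|_{L^2}} .
\]
Then $\eta,h\to0$, $c=\eta/h$ and $n/k=O(\eta^2)$. We divide time into blocks of $n$ periods. By stationarity it suffices to describe the block starting at $0$.

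With $k_i=\lceil ku_i-\frac12\rceil$, we have
\[
 \sqrt k\,(\rho_j-\rho_{j-1})=\sum_i\Delta_i\one\{j=k_i\}+d_j,\qquad\sum_jd_j^2=O(1/k).
\]
For large $k$, the sets $S_i=\{1-k_i,\dots,n-k_i\}$ are disjoint. For $i\ge1$ they contain only negative times, so these signals are known when the block starts. Using auxiliary independent randomness for interpolation and extension, we construct independent Brownian motions with
\[
 B_{th}=\sqrt h\,\sgn(\Delta_0)\sum_{s=1}^tX_s,\qquad
 \sqrt b\,W_{th}=\sqrt h\sum_{s=1}^t\sum_{i\ge1}\Delta_iX_{s-k_i}
\]
for $0\le t\le n$. Summing the increments of $\mu$ gives
\begin{equation}\label{eq decomposition}
 \mu_t=\tilde\mu_t+r_t,\qquad\tilde\mu_t=\mu_0+\eta\,\xi_{th},\qquad\max_{t\le n}\|r_t\|_{2}=O(n/k)=O(\eta^2).
\end{equation}

Let $S=\bigcup_iS_i$. Write $\mu_0=A+A'$, where $A$ collects the signals indexed by $S$. Then $\E A^2=O(\eta^2)$ and $\E A'^2\to\|g\|_{L^2}^2$. By Gaussian regression, the signals $(X_s)_{s\le0,\,s\notin S}$ are a function of $A'$ and a residual $U$ independent of $A'$. Condition on $U$, on $(X_s)_{s\in S}$ and on the auxiliary randomness. The conditional law of $\mu_0$ is Gaussian with mean $A$ and variance $\E A'^2$. Its density has two properties:
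\begin{enumerate}
\item it is at most $f_0+o(1)$ everywhere;
\item for fixed $R$, it is at least $f_0-o(1)$ on $[-R\eta,R\eta]$ whenever the event $\Omega_k=\{|A|\le\sqrt\eta\}$ occurs.
\end{enumerate}
Note that $\Prob(\Omega_k)\to1$.

\begin{proposition}\label{prop lower}
$\liminf_k\eta^{-2}\Lambda_k(c)\ge f_0\,v(L)/L$.
\end{proposition}
\begin{proof}
Take any policy. Let $\mathcal L$ be the sum of \eqref{eq regret} over $0\le t<n$, omitting the fee at time $0$. All terms are nonnegative, so we may restrict to the event $|\mu_0|\le R\eta$, which has probability $O(\eta)$. On this event, replacing $\mu_t$ by $\tilde\mu_t$ changes the expectation by $o(n\eta^2)$, by \eqref{eq decomposition} and the Cauchy--Schwarz inequality.

Write $q_t^x$ for the position when $\mu_0=-\eta x$. It is a measurable function of $x$, $U$ and $(X_s)_{s\in S,\,s\le t}$. Let $N^x$ be its number of switches in the block. By property (2) and $c=\eta/h$,
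\[
 \E\mathcal L\ge(f_0-o(1))\frac{\eta^2}h\,\E\Big[\one_{\Omega_k}\int_{-R}^R\Big(h\sum_{t<n}\mathcal R(q_t^x,\xi_{th}-x)+N^x\Big)dx\Big]-o(n\eta^2).
\]
Define $\psi=\frac12\one_{\Omega_k}\int_{-R}^Rq_t^x\,dx$ on $[th,(t+1)h)$ for $t<n$, and keep it constant afterwards. The past signals in $S$ are a function of $W$ and of an independent Gaussian residual. So $\psi$ is a tracker with independent randomization, and $|\psi|\le R$. By Lemma \ref{lem layer}, the last expectation is at least
\[
 v(L)-4\,\E\int_0^L\xi_t^2\one\{|\xi_t|>R\}\,dt-o(1).
\]
All errors are uniform over policies. Sum over blocks, use $nh\to L$, and let $R\to\infty$.
\end{proof}

\begin{proposition}\label{prop upper}
$\limsup_k\eta^{-2}\Lambda_k(c)\le f_0\,(\bar v(L)+1)/L$.
\end{proposition}
\begin{proof}
Choose a bounded tracker within $1$ of the infimum defining $\bar v(L)$. Use $q_t=\sgn(\mu_0+\eta\psi_{th})$ for $0\le t<n$, and likewise in every block. Charge the block also for the switches from $\sgn\mu_0$ to $q_0$ and from $q_{n-1}$ to $\sgn\mu_n$. These charges cover the switches between blocks.

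We first remove $r_t$. We have
\[
 \mathcal R(q_t,\mu_t)\le\mathcal R(q_t,\tilde\mu_t)+2|r_t|\,\one\{|\mu_0|\le\eta|\psi_{th}|+\eta|\xi_{th}|+|r_t|\},
\]
because the left side vanishes off the indicated event. The probability of that event tends to zero uniformly in $t$. So the last term has expectation $o(\eta^2)$. Next,
\[
 \Prob(\sgn\mu_n\ne\sgn\tilde\mu_n)\le\Prob(|\tilde\mu_n|\le\eta^{4/3})+\Prob(|r_n|\ge\eta^{4/3})=O(\eta^{4/3}),
\]
and $c\,\eta^{4/3}=o(n\eta^2)$.

By property (1) and \eqref{eq layer}, the remaining expected charge is at most
\[
 (f_0+o(1))\frac{\eta^2}h\,\E\Big[|\psi_0|+h\sum_{t<n}(\xi_{th}-\psi_{th})^2+\TV_{[0,L]}(\psi)+|\xi_{nh}-\psi_L|\Big].
\]
By dominated convergence, this expectation is at most $\bar v(L)+1+o(1)$. Freezing the auxiliary randomness at a favorable value gives a policy that depends on the signals alone.
\end{proof}

Letting $L\to\infty$ in the two propositions and using Lemma \ref{lem limit} proves Theorem \ref{thm limit}.

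\section{Strictness and sharpness}\label{sec:sharp}
In this section we complete the proof of Theorem \ref{thm exchange}.

\begin{proposition}
$F(a,b+s)<F(a+s,b)$ for $a,b\ge0$ and $s>0$.
\end{proposition}
\begin{proof}
Write $\xi=\xi'+V$, where $\xi'=\sqrt aB+\sqrt bW$ and $V$ is an independent Brownian motion with variance rate $s$. Let $\psi$ be a tracker that does not foresee $V$. It cannot tell a brief spike of $V$ from a lasting jump. We show that knowing $V$ saves a fixed positive expected amount in every window $[3i,3i+3]$, which proves the claim. Shift the window to $[0,3]$ and subtract initial values, so that $\xi'_0=V_0=0$.

Let $M>2$ and $\tau=1/(4M)$, and put $f_1=M\one_{[1,1+\tau)}$ and $f_2=M\one_{[1,3]}$. Let $E$ be the event that $\int_0^{1+\tau}(V-f_2)^2\le1$ and $|V_{1+\tau}-M|\le1$. Choose events
\[
 E_j\subset\Big\{\int_{1+\tau}^3(M+V_t-V_{1+\tau}-f_j(t))^2dt\le1\Big\},\qquad j=1,2,
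\]
determined by the increments of $V$ on $[1+\tau,3]$, with $\Prob(E_2)=16\,\Prob(E_1)>0$. This is possible, and $\Prob(E)>0$, because Wiener measure has full support and no atoms. The events $E_1,E_2$ are disjoint. On $E\cap E_j$,
\[
 \int_0^3(\xi-f_j)^2\le Q:=14+2\int_0^3\xi'^2 .
\]

Put $d=\min(M,\inf_{[1,1+\tau)}|\psi-M|)$, $d_1=\inf_{[0,1)}|\psi|$ and $d_2=\inf_{[2,3]}|\psi-f_j|$. On $E\cap E_j$ we have
\[
 \int_0^3(\xi-\psi)^2\ge\tfrac12(d_1^2+d_2^2+\tau d^2)-Q
\]
and
\[
 \TV_{[0,3]}(\psi)+2d_1+2d_2\ge
 \begin{cases}|\psi_0|+2(M-d)+|\psi_3|,&j=1,\\ |\psi_0|+M+|\psi_3-M|,&j=2.\end{cases}
\]
On $E\cap E_1$, replace $\psi$ by $0$ on $[0,3)$. Including the jumps from $\psi_0$ and back to $\psi_3$, this costs at most $|\psi_0|+|\psi_3|+M/2+2Q$. On $E\cap E_2$, replace it by $f_2$, at a cost of at most $|\psi_0|+M+|\psi_3-M|+Q$. Since $\frac12x^2-2x\ge-2$, the respective savings are at least
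\[
 \tfrac32M-2d-4-3Q\qquad\text{and}\qquad\frac{d^2}{8M}-4-3Q .
\]
Each $E_j$ is independent of $(E,d,Q)$, and $E$ is independent of $Q$. Also $\frac32M-2d+2d^2/M\ge M$. The expected saving is therefore at least
\[
 \Prob(E)\,\Prob(E_1)\,\big(M-17(4+3\,\E Q)\big).
\]
This is positive for large $M$ and depends neither on $\psi$ nor on the window.
\end{proof}

It remains to prove \eqref{eq sharp}. We use the taut string description of the pathwise problem, see \cite{Ov}. For an interval $I=[t_0,t_1]$, let $\mathcal C$ be the set of $\zeta\in L^2(I)$ such that $Z_t=2\int_t^{t_1}\zeta$ satisfies $|Z|\le1$ and $Z_{t_0}=0$. For $f\in L^2(I)$, let $e=e(f)$ be the projection of $f$ onto $\mathcal C$, and let $Z$ correspond to $e$. Then $\psi=f-e$ minimizes $\int(f-\psi)^2+\TV(\psi)$, it satisfies $|d\psi|=Z\,d\psi$, and the minimum is $\int(2ef-e^2)$. The minimum is a convex function of $f$ with gradient $2e$.

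We take $f=W$. The \emph{contact set} consists of $t_0$, $t_1$ and the times with $|Z|=1$. We call its complementary intervals \emph{gaps}. The next lemma adapts the computation of degrees of freedom in \cite{MW}.

\begin{lemma}\label{lem gaps}
On $[0,L]$, the gaps $G$ satisfy $\E\sum_G|G|^2\ge(4F(0,1)-o(1))L$.
\end{lemma}
\begin{proof}
The value $v(L)/L$ for the target $rW$ is convex in $r>0$ and converges to $r^{4/3}F(0,1)$. So the derivatives at $r=1$ converge, which gives $\E\langle e,W\rangle/L\to\frac23F(0,1)$.

Expand $W=\sum_jN_j\phi_j$ in $L^2[0,L]$, with IID standard Gaussian $N_j$ and deterministic $\phi_j$. The projection is Lipschitz. Hence $D_j=\frac d{dr}e(W+r\phi_j)|_{r=0}$ exists in $L^2[0,L]$ almost surely, and Gaussian integration by parts gives
\[
 \E\langle e,W\rangle=\sum_j\E\langle D_j,\phi_j\rangle .
\]
At a contact time $t$, the function $r\mapsto Z_t(W+r\phi_j)$ has an extremum at $r=0$, so $\int_t^LD_j=0$. Thus $D_j$ vanishes almost everywhere on the contact set and has mean zero on each gap. Let $\Pi$ be the orthogonal projection onto such functions.

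Projections onto convex sets are firmly nonexpansive, so $\|D_j\|^2\le\langle D_j,\phi_j\rangle=\langle D_j,\Pi\phi_j\rangle$. It follows that $\langle D_j,\phi_j\rangle\le\|\Pi\phi_j\|^2$. Finally, $\sum_j\|\Pi\phi_j\|^2$ is the mean of $\|\Pi W'\|^2$ over an independent Brownian motion $W'$. This equals $\sum_G|G|^2/6$.
\end{proof}

\begin{proof}[Proof of \eqref{eq sharp}]
The upper bound follows from \eqref{eq exchange} and homogeneity. We must show that $F(\epsilon^2,1)\ge F(0,1)(1+2\epsilon^2)-o(\epsilon^2)$.

Fix $N>1$. In each gap $G$ with $|G|\le N$, let $G'=(\sigma,\tau)$ be the first longest component of $\{|Z|<1-1/N\}$, if there is one. In all other cases let $G'$ be empty. These intervals are $\G_0$-measurable. On $G'$ put
\[
 z_t=\chi_N(B_t-B_\sigma),\qquad y_t=2\,\E\Big[\int_t^\tau z_s\,ds\Bigm|\G_t\Big],
\]
and set $z=y=0$ elsewhere. Then $y_\sigma=0$ and $|y|\le2N^2$. So $(Z+\epsilon y,e+\epsilon z)$ is a dual pair for $\epsilon\le1/(2N^3)$, for every $L$. By Lemma \ref{lem dual} and \eqref{eq perturb},
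\[
 F(\epsilon^2,1)\ge F(0,1)+\epsilon^2\liminf_{L\to\infty}\frac1L\,\E\sum_G\omega_N(G),
\]
where
\[
 \omega_N(G)=\int_0^{|G'|}\E[2\chi_N(B_t)B_t-\chi_N(B_t)^2]\,dt .
\]
For each gap, $\omega_N(G)$ increases to $|G|^2/2$ as $N\to\infty$. In view of Lemma \ref{lem gaps}, it remains to prove
\begin{equation}\label{eq uniform}
 \lim_{N\to\infty}\limsup_{L\to\infty}\frac1L\,\E\sum_G\big(\tfrac12|G|^2-\omega_N(G)\big)=0 .
\end{equation}

We do so by showing that $Z$ depends only locally on the increments of $W$. Let $W$ be two-sided and put $\bar W_j=\int_j^{j+1}W$. For $j\in3\mathbb Z$, call $[j,j+3]$ a \emph{barrier} if $\bar W_{j+1}>2+\max(\bar W_j,\bar W_{j+2})$. These events are IID and have positive probability. The integral of $e$ over any interval lies in $[-1,1]$. So on a barrier $\psi$ must both increase and decrease, and $Z$ takes both values $\pm1$.

Consider solutions $Z^1,Z^2$ on two overlapping intervals, and put $\Theta=Z^1-Z^2$. Then $\Theta$ has a zero in each common barrier. Moreover $\Theta'=2(\psi^1-\psi^2)$, so
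\[
 \Theta\,d\Theta'=2(Z^1-Z^2)(d\psi^1-d\psi^2)\ge0 .
\]
Between two zeros, $\int\Theta'^2dt=-\int\Theta\,d\Theta'\le0$. Hence the solutions agree between common barriers. The solutions on $[-3n,3n]$ therefore stabilize to a process $Z^\infty$, whose law is invariant under shifts by $3$.

Let $d_N^L(t)=|G|/2-\omega_N(G)/|G|$ if $t$ lies in a gap $G$ of the solution on $[0,L]$, and $d_N^L(t)=0$ otherwise. Define $d_N^\infty$ in the same way from $Z^\infty$. The sum in \eqref{eq uniform} is $\int_0^Ld_N^L(t)\,dt$. No gap contains a barrier, so both functions have exponential tails, uniformly in $t,L,N$. They agree at $t$ if $[0,L]$ contains two barriers on each side of $t$. Consequently the upper limit in \eqref{eq uniform} equals $\frac13\int_0^3\E\,d_N^\infty(t)\,dt$. This tends to zero by dominated convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Au} A. Autran, \emph{Singular tracking of fractional Brownian motion under proportional costs}, arXiv:2611.01727 (2026).

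\bibitem{BD} P. Bank and Y. Dolinsky, \emph{Optimal investment with a noisy signal of future stock prices}, arXiv:2302.10485 (2023).

\bibitem{CRT} J. Cai, M. Rosenbaum, and P. Tankov, \emph{Asymptotic lower bounds for optimal tracking: a linear programming approach}, Ann. Appl. Probab. \textbf{27} (2017), 2455--2514.

\bibitem{Ch} A. Chambolle, \emph{Total variation minimization and a class of binary MRF models}, EMMCVPR 2005, Lecture Notes in Comput. Sci. 3757, Springer, 136--152.

\bibitem{LDPB} J. de Lataillade, C. Deremble, M. Potters, and J.-P. Bouchaud, \emph{Optimal trading with linear costs}, arXiv:1203.5957 (2012).

\bibitem{GP} N. G\^arleanu and L. H. Pedersen, \emph{Dynamic trading with predictable returns and transaction costs}, J. Finance \textbf{68} (2013), 2309--2340.

\bibitem{Ka} I. Karatzas, \emph{A class of singular stochastic control problems}, Adv. Appl. Probab. \textbf{15} (1983), 225--254.

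\bibitem{LS} M. Lifshits and E. Setterqvist, \emph{Energy of taut strings accompanying Wiener process}, arXiv:1405.1651 (2014).

\bibitem{MS} C. Ma and P. Smith, \emph{On the effect of alpha decay and transaction costs on the multi-period optimal trading strategy}, arXiv:2502.04284 (2025).

\bibitem{MW} M. Meyer and M. Woodroofe, \emph{On the degrees of freedom in shape-restricted regression}, Ann. Statist. \textbf{28} (2000), 1083--1104.

\bibitem{Mi} F. Mignot, \emph{Contr\^ole dans les in\'equations variationelles elliptiques}, J. Funct. Anal. \textbf{22} (1976), 130--185.

\bibitem{Ov} N. C. Overgaard, \emph{On the taut string interpretation of the one-dimensional Rudin--Osher--Fatemi model: a new proof, a fundamental estimate and some applications}, arXiv:1710.10985 (2017).

\bibitem{SS} S. E. Shreve and H. M. Soner, \emph{Optimal investment and consumption with transaction costs}, Ann. Appl. Probab. \textbf{4} (1994), 609--692.

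\bibitem{ST} H. M. Soner and N. Touzi, \emph{Homogenization and asymptotics for small transaction costs}, SIAM J. Control Optim. \textbf{51} (2013), 2893--2921.

\end{thebibliography}

\end{document}
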